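# Scan-Corrected Parallel Backpropagation with Optimality Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neural network is split into $K$ modules, an error gradient needs $K$ sequential steps to reach the first module. Pipelines and delayed gradients keep all modules busy, but the best guarantees for them still contain a term linear in $K$. In this paper, we determine how much of this cost is unavoidable in smooth non-convex stochastic optimization. Suppose that activations at the split points have dimension $d$ and that each module performs $b$ evaluations per round. Firstly, we propose an algorithm that corrects a pipelined gradient with a few samples processed by parallel scan. It replaces the term $K$ by $\sqrt{Kd/b}$ and keeps the optimal statistical term. Then, we show that for smooth modules the sequential forward pass can be removed from the inner steps too. Finally, we prove a matching lower bound for all randomized algorithms that access the modules through evaluations and vector-Jacobian products. This includes synthetic gradients, forward gradients and auxiliary variable methods. The two bounds agree up to absolute constants once the width is logarithmic in the other parameters.

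## 1. Introduction

Backpropagation visits the modules of a network one after another, and no module can compute its gradient before the module above it has finished. This dependency is called backward locking (Jaderberg et al., 2017). Huo et al. (2018) proposed DDG, which lets all modules work at once on error gradients of different ages, and proved that it converges to critical points. Keeping $K$ devices busy, however, need not make training $K$ times faster, because old gradients allow only short steps.

Later work has sharpened the analysis but has kept the factor $K$. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\varepsilon$ the target gradient norm. Synchronous pipelines (Huang et al., 2019) and delayed SGD (Stich & Karimireddy, 2020) both have a term $KL\Delta/\varepsilon^2$ in their running time. A term linear in the delay remains after variance reduction (Jiang et al., 2026). Recent analyses of PipeDream (Narayanan et al., 2019) and its variants also have terms at least linear in $K$ (Ilin & Richtárik, 2026; Maranjyan et al., 2026).

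Colin et al. (2019) proved an $\Omega(KL\Delta/\varepsilon^2)$ lower bound, which suggests that nothing better is possible. Their bound allows unlimited width, and it restricts the algorithm to the span of earlier answers. For bounded width there is another option, which is to form the Jacobians of all modules and multiply them by a parallel scan (Naumov, 2017; Wang et al., 2020; Lee & Abdu Jyothi, 2026). This removes the waiting but multiplies the work by the width. Other methods estimate the error gradient instead of propagating it (Jaderberg et al., 2017; Nøkland, 2016; Baydin et al., 2022), or introduce auxiliary variables (Carreira-Perpiñán & Wang, 2014). The best possible combination of these ideas has not been identified.

In this paper, we show that the optimal number of rounds, for gradient noise $\sigma$, is

$$
\Theta\!\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma}{b\varepsilon}+D\Big)\right),
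\qquad
D:=\min\left\{K,\ \sqrt{\frac{Kd}{b}},\ \frac{d\sigma}{b\varepsilon}\right\}.
\tag{1}
$$

The first two terms would be needed even if backpropagation were instantaneous. Thus $D$ is the cost of backward locking. Our contributions are the following:

- Firstly, we propose scan-corrected parallel backpropagation in Section 3 and prove the upper bound in (1) in Section 4.1. To our knowledge, this is the first guarantee for networks of bounded width that is sublinear in $K$ and has the optimal statistical term.
- Then, we remove the forward locking for smooth modules in Section 4.2. For small $\varepsilon$, the resulting method is $K$ times faster than pipelining with the same work, up to a $\log\log$ factor.
- We prove the lower bound in (1) in Section 5, with no span restriction. It shows that pipelining with variance reduction is optimal when $Kb\le d$. Beyond this threshold the square-root law takes over.
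- Finally, we find the optimal complexity when only the average loss is smooth. The square-root regime then disappears.

## 2. Backgrounds

We consider a network with $K\ge2$ modules and weights $w=[w_1,\dots,w_K]$. On a sample $x$, it computes

$$
h_k=F_k(h_{k-1},w_k;x),\qquad k=1,\dots,K.
$$

Here $h_0$ is a constant, and the last module outputs the scalar loss $h_K=f_x(w)$. Each $F_k$ is continuously differentiable in $(h_{k-1},w_k)$. Every $h_k$ has dimension at most $d$, which we call the *width*. The number of weights is unrestricted. We let every module depend on $x$, although the lower bounds do not need this (Appendix H). The objective is $f(w)=\mathbb E f_x(w)$, and we assume $\nabla f=\mathbb E\nabla f_x$.

Let $A_k=\partial F_k/\partial h_{k-1}$ and $B_k=\partial F_k/\partial w_k$. Backpropagation computes

$$
\delta_K=1,\qquad \delta_{k-1}=A_k^\top\delta_k,\qquad \nabla_{w_k}f_x(w)=B_k^\top\delta_k .
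\tag{2}
$$

An algorithm refers to i.i.d. samples $x_1,x_2,\dots$ by their indices, and it may reuse them. A *local query* to module $k$ is an arbitrary tuple $(i,h,w_k,\delta)$. Its answer is $F_k$, $A_k^\top\delta$ and $B_k^\top\delta$, evaluated at $(h,w_k;x_i)$. Time is divided into rounds of two kinds:

- In a **parallel round**, the algorithm submits up to $b$ local queries to every module and then receives all the answers.
- In a **forward round**, it submits up to $b$ pairs $(i,w)$ and receives all the activations $h_1,\dots,h_K$ for each pair.

Between rounds, the algorithm may perform any randomized computation on everything it has seen. It *solves the problem in $T$ rounds* if, for every network in the class under study, it uses at most $T$ rounds and returns $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon$.

One iteration of DDG is a forward round followed by a parallel round. Counting a whole forward pass as one round isolates the backward locking, and it makes a lower bound stronger. Since a forward pass takes $K$ steps on hardware, Section 4.2 uses parallel rounds only.

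## 3. Scan-Corrected Parallel Backpropagation

### 3.1 Two Ways to Compute a Gradient

**Pipeline.** We stream groups of $b$ samples up and then down the network. This computes $n$ sample gradients in at most $2(K+\lceil n/b\rceil)$ parallel rounds.

**Scan.** We obtain the activations by forward rounds. Every module then forms $A_k$ by taking the coordinate vectors as $\delta$. We multiply these matrices to find all $\delta_k$ in (2), and one more query per module gives $B_k^\top\delta_k$. This computes $n$ sample gradients in at most $3\lceil nd/b\rceil$ rounds.

### 3.2 Speedup of Scan-Corrected Parallel Backpropagation

A pipelined gradient takes about $K$ rounds, and it stays accurate only within distance about $\varepsilon/L$. In another $K$ rounds, the scan can process about $Kb/d$ samples. These may be too few to estimate the gradient, but they can track how it *changes*. Along a path of length $R$, the tracking error is about $LR\sqrt{d/(Kb)}$. One trip through the pipeline therefore supports a path up to $\sqrt{Kb/d}$ times longer, which turns $K$ into $\sqrt{Kd/b}$.

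**Table 1.** Rounds in units of $L\Delta/\varepsilon^2$, up to constants. $M$ bounds the squared norm of the sample gradients. The last four rows use Assumption 3 below.

| Method | Rounds |
|---|---|
| DDG, as analyzed by Huo et al. (2018) | $K^4M/\varepsilon^2$ |
| Delayed or pipelined SGD | $\sigma^2/(b\varepsilon^2)+K$ |
| Variance reduction with a pipeline | $\sigma/(b\varepsilon)+K$ |
| Variance reduction with a scan | $1+d\sigma/(b\varepsilon)$ |
| Theorem 1 | $1+\sigma/(b\varepsilon)+D$ |
| Lower bound, Theorem 3 | $1+\sigma/(b\varepsilon)+D$ |

For example, when $b=\sigma/\varepsilon\ge Kd$, the pipeline costs $K$ units, the scan costs $d$ units, and our method costs $O(1)$.

**Relation to arithmetic cost:** Rounds count module evaluations. The scan also needs $O(K)$ products of $d\times d$ matrices per sample, arranged in $O(\log K)$ sequential levels. If every module contains a dense $d\times d$ layer, this work is of no larger order than that of forming the Jacobians.

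### 3.3 Stochastic Method Using Scan Corrections

Algorithm 1 uses the recursive estimator of SARAH (Nguyen et al., 2017) and the normalized steps of SPIDER (Fang et al., 2018), nested as in Zhou et al. (2018). What is new is that the two levels use different parallel implementations of backpropagation and receive equal time.

Let $\mathcal D_n(w,w')$ be the average of $\nabla f_x(w)-\nabla f_x(w')$ over $n$ fresh samples. We set $v/\|v\|=0$ when $v=0$.

> **Algorithm 1** Scan-corrected parallel backpropagation
>
> **Require:** initial weights $w^{0,0}=w^0$; stage length $R$; integers $J,Q,p,n_0,n_1,n_2$.
>
> **For** stages $j=0,\dots,J-1$:
>
> 1. *By pipeline:* if $Q$ divides $j$, let $v^{j,0}$ be the average of $\nabla f_x(w^{j,0})$ over $n_0$ fresh samples. Otherwise let $v^{j,0}=v^{j-1,0}+\mathcal D_{n_1}(w^{j,0},w^{j-1,0})$.
> 2. **For** $t=0,\dots,p-1$:
>    - Update $w^{j,t+1}=w^{j,t}-\frac Rp\,v^{j,t}/\|v^{j,t}\|$.
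>    - *By scan:* if $t<p-1$, let $v^{j,t+1}=v^{j,t}+\mathcal D_{n_2}(w^{j,t+1},w^{j,t})$.
> 3. Set $w^{j+1,0}=w^{j,p}$.
>
> **Return** $\hat w$ chosen uniformly among the iterates $w^{j,t}$ with $j<J$ and $t<p$.

## 4. Convergence Analysis

We use the following standard assumptions. All proofs are in the supplementary materials, and all constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

**Assumption 1 (Lipschitz-continuous gradient).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(w^0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** For all $w$, $\ \mathbb E\|\nabla f_x(w)-\nabla f(w)\|^2\le\sigma^2$.

**Assumption 3 (Mean-squared smoothness).** For all $w,w'$, $\ \mathbb E\|\nabla f_x(w)-\nabla f_x(w')\|^2\le L^2\|w-w'\|^2$.

**Lemma 1.** *Under Assumptions 1–3, the output of Algorithm 1 satisfies*

$$
\mathbb E\|\nabla f(\hat w)\|\le\frac{\Delta}{JR}+\frac{LR}{2p}+2\sqrt V,
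\qquad
V=\frac{\sigma^2}{n_0}+\frac{(Q-1)L^2R^2}{n_1}+\frac{(p-1)L^2R^2}{p^2n_2}.
$$

*Assumption 3 is not needed if $Q=p=1$.*

### 4.1 Sequential Forward Pass

**Theorem 1.** *Let Assumptions 1–3 hold, with $\varepsilon\le\sigma$ and $\sigma\varepsilon\le L\Delta$. Then the problem can be solved in*

$$
O\!\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma}{b\varepsilon}+D\Big)\right)
$$

*rounds.*

The regime is determined by $Kb$, the number of samples in a full pipeline. If $Kb\le d$, then $D=K$, and we run Algorithm 1 with $p=1$. If $d\le Kb\le d\sigma^2/\varepsilon^2$, then $D=\sqrt{Kd/b}$, and we use both levels. For still larger $Kb$, we take $p=1$ and compute step 1 by scan.

### 4.2 Parallel Forward Pass

Algorithm 1 needs forward rounds only for its inner samples. We can compute their activations at $w^{j,0}$ during step 1 and later update them by Newton's method. This way of parallelizing a forward pass follows Danieli et al. (2023) and Lim et al. (2024). At weights $w$, a *Newton sweep* replaces approximate activations $\hat h$ by

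$$
h^+_0=h_0,\qquad
h_k^+=F_k(\hat h_{k-1},w_k;x)+A_k(\hat h_{k-1},w_k;x)\,(h^+_{k-1}-\hat h_{k-1}).
\tag{3}
$$

All queries in (3) can be made in parallel.

**Assumption 4 (Warm start).** There are $r>0$ and $q\ge1$ such that the following holds for every $x$ and all $\|w-\tilde w\|\le r$. Start from the exact activations at $\tilde w$, apply $q$ sweeps at $w$, and evaluate (2) at the resulting activations. The result is within $\varepsilon/(20K)$ of $\nabla f_x(w)$.

Smooth modules satisfy this assumption with very few sweeps.

**Lemma 2.** *Suppose that the following bounds hold for every $x$, with $G\ge1$:*

- *$\|A_l\cdots A_k\|\le G$ for $2\le k\le l\le K$, wherever the factors are evaluated;*
- *$\sum_k\sup\|B_k\|^2\le G^2$;*
- *$A_k$ and $B_k$ are $\beta_k$-Lipschitz in $h_{k-1}$, and $\sum_k\beta_k\le\beta$.*

*Then Assumption 4 holds with $r=1/(2G^3\beta)$ and $q=\lceil\log_2\log_2(4+40G^2K/\varepsilon)\rceil$.*

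**Theorem 2.** *Let Assumptions 1–4 hold, with $\varepsilon\le\sigma$ and $\sigma\varepsilon\le L\Delta$. Then the problem can be solved without forward rounds in*

$$
O\!\left(q\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma}{b\varepsilon}+\min\Big\{K,\sqrt{\tfrac{Kd}{b}}\Big\}\Big)+qK\Big(1+\frac{\Delta}{r\varepsilon}\Big)\right)
$$

*parallel rounds.*

**Corollary 1.** *Let Assumptions 1–4 hold, and let $b=\lceil\sigma/\varepsilon\rceil$ and $\varepsilon\le\min\{\sigma/(Kd),\,rL/K,\,L\Delta/\sigma\}$. Then $O(qL\Delta/\varepsilon^2)$ parallel rounds suffice, and each module answers $O(q\sigma L\Delta/\varepsilon^3)$ queries.*

The corollary follows by substitution in Theorem 2. Up to the factor $q$, its query count has the order of the optimal sample complexity (Arjevani et al., 2023), and its round count is that of exact gradient descent on a single module.

## 5. Lower Bounds

An algorithm need not compute any gradient exactly. It could collect weak information from many samples, or predict error gradients from earlier ones. To cover such strategies, we bound the conditional mean of the error gradient, which is its best possible prediction in mean square.

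### 5.1 Predicting an Error Gradient

For a matrix $U$, a *forward query* $z$ returns $Uz$, and a *backward query* returns $U^\top z$. A *backward batch* is a set of backward queries, to any matrices, that are all chosen before any of them is answered.

**Lemma 3.** *Let $U_1,\dots,U_P$ be independent Haar orthogonal $m\times m$ matrices. Let $e$ be a fixed unit vector and $\delta_0=U_1^\top\cdots U_P^\top e$. A procedure with a bounded number of queries interleaves adaptive forward queries with at most $t<P$ backward batches. Let $q_k$ be its total number of queries to $U_k$, and let $\Pi$ be its transcript. Then*

$$
\mathbb E\big\|\mathbb E[\delta_0\mid\Pi]\big\|^2\le\frac{4}{m(P-t)}\sum_{k=1}^P\mathbb E q_k .
$$

This is a continuous counterpart of round lower bounds for pointer chasing (Nisan & Wigderson, 1993). The bound is linear in the expected number of queries, so we can add it over samples however the algorithm divides its budget.

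**Lemma 4.** *Let $m\ge2$, $S>0$ and $\log n\le m/3$. Draw independently $\nu\sim\mathcal N(0,I_m/m)$, noise vectors $\zeta_i\sim\mathcal N(0,S^2I_m/m)$, and Haar matrices $U_{k,i}$, for $k\le P$ and $i\le n$. Put*

$$
e_i=U_{P,i}\cdots U_{1,i}(\nu+\zeta_i).
$$

*A procedure runs for $t$ rounds. In each round it reads at most $b$ of the $e_i$, makes at most $b$ adaptive forward queries for each $k$, and then submits a backward batch with at most $b$ queries for each $k$. It finally outputs $H\ge2$ vectors $\psi_1,\dots,\psi_H$ in the unit ball. Then*

$$
\mathbb E\max_{l}\langle\psi_l,\nu\rangle\le\theta\,\frac{\sqrt{bt}}{S}+2\sqrt{\frac{\log H}{m}}
$$

*holds with $\theta=1$. If $t\le P/2$, it also holds with $\theta=10/\sqrt m$.*

Thus a direction hidden under noise of size $S$ costs about $S^2$ samples to find. It costs $m$ times more if the algorithm does not wait for the backward pass. The proof bounds the trace of a Fisher information, an approach used in distributed estimation by Barnes et al. (2020).

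### 5.2 Finding a Critical Point

We place many copies of this task in sequence. The chain of directions adapts the constructions of Carmon et al. (2020), Woodworth et al. (2018) and Arjevani et al. (2023). We add a routing mechanism that passes one link at a time through the modules, so that the width needs to grow only logarithmically with the length of the chain.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let*

$$
\sigma\ge C\varepsilon,\qquad L\Delta\ge C\sigma\varepsilon,\qquad d\ge C\log(KbL\Delta/\varepsilon^2).
\tag{4}
$$

*Every randomized algorithm that solves the problem under Assumptions 1–3 uses*

$$
\Omega\!\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma}{b\varepsilon}+D\Big)\right)
$$

*rounds. This remains true on the subclass satisfying Assumption 4 with $q=2$ and every $r$.*

Theorems 1 and 3 prove (1) under condition (4). The square root appears in the lower bound for the following reason. With noise $S\varepsilon$, Assumption 3 allows about $L\Delta/(\varepsilon^2S)$ links. Each link takes about $\min\{K,dS^2/b\}$ rounds. The product is largest at $S=\sqrt{Kb/d}$.

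Huo et al. (2018) assumed smoothness of the average loss only. With bounded variance, the same construction settles that setting.

**Theorem 4.** *Under (4) and Assumptions 1–2 alone, the optimal number of rounds is*

$$
\Theta\!\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{b\varepsilon^2}+\min\Big\{K,\frac{d\sigma^2}{b\varepsilon^2}\Big\}\Big)\right).
$$

Here the better of the pipeline and the scan is already optimal. Combining them helps only with further structure, such as Assumption 3.

## 6. Conclusion

We have determined the cost of backward locking up to absolute constants. It is linear in the number of modules while the pipeline holds fewer samples than the width. It then follows a square-root law, and it is absorbed by the other terms once $b\ge Kd$.

The width counts the entire activation of one sample. The improvement therefore concerns narrow split points or large batches. For wide convolutional networks with a few modules, the relevant conclusion is the optimality of pipelining. Our results are worst-case statements about differentiable black-box modules, and they do not charge for communication. Particular architectures may permit faster methods, and we have not tested Algorithm 1 experimentally.

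## References

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Barnes, L. P., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

Baydin, A. G., Pearlmutter, B. A., Syme, D., Wood, F., and Torr, P. Gradients without backpropagation. arXiv:2202.08587, 2022.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Carreira-Perpiñán, M. and Wang, W. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

Colin, I., Dos Santos, L., and Scaman, K. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. *NeurIPS*, 2019.

Danieli, F., et al. DeepPCR: Parallelizing sequential operations in neural networks. *NeurIPS*, 2023.

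Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Huang, Y., et al. GPipe: Efficient training of giant neural networks using pipeline parallelism. *NeurIPS*, 2019.

Huo, Z., Gu, B., Yang, Q., and Huang, H. Decoupled parallel backpropagation with convergence guarantee. *ICML*, 2018.

Ilin, I. and Richtárik, P. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498, 2026.

Jaderberg, M., et al. Decoupled neural interfaces using synthetic gradients. *ICML*, 2017.

Jiang, W., Yu, D., and Li, Z. Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510, 2026.

Lee, S. C. and Abdu Jyothi, S. LBI: Parallel scan backpropagation via latent bounded interfaces. arXiv:2605.09204, 2026.

Lim, Y. H., Zhu, Q., Selfridge, J., and Kasim, M. F. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.

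Maranjyan, A., Zmushko, P., Alistarh, D., and Cevher, V. PipeTempo: Stagewise accumulation for asynchronous pipeline-parallel training. arXiv:2612.17260, 2026.

Narayanan, D., et al. PipeDream: Generalized pipeline parallelism for DNN training. *SOSP*, 2019.

Naumov, M. Parallel complexity of forward and backward propagation. arXiv:1712.06577, 2017.

Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

Nøkland, A. Direct feedback alignment provides learning in deep neural networks. *NeurIPS*, 2016.

Stich, S. U. and Karimireddy, S. P. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.

Wang, S., Bai, Y., and Pekhimenko, G. BPPSA: Scaling back-propagation by parallel scan algorithm. *MLSys*, 2020.

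Woodworth, B., Wang, J., Smith, A., McMahan, B., and Srebro, N. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

---

# Supplementary Materials

## A. Proof to Lemma 1

Fix $(j,t)$ and write $w=w^{j,t}$, $v=v^{j,t}$ and $e=v-\nabla f(w)$. The conditional means of the gradient differences telescope. Hence $e$ is a sum of centered batch averages: one from the last restart, at most $Q-1$ from later stages, and at most $p-1$ from the current inner loop. Which batches occur depends only on $(j,t)$.

Each batch is independent of the earlier batches, and these determine the points where it is evaluated. The centered averages are therefore orthogonal in $L^2$. Consecutive stages start at distance at most $R$, and inner steps have length at most $R/p$. Assumptions 2 and 3 give $\mathbb E\|e\|^2\le V$. If $Q=p=1$, no differences occur and Assumption 2 suffices.

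We have $\langle\nabla f(w),v/\|v\|\rangle\ge\|v\|-\|e\|\ge\|\nabla f(w)\|-2\|e\|$, also when $v=0$. By Assumption 1,

$$
f(w^{j,t+1})\le f(w)-\frac Rp\|\nabla f(w)\|+\frac{2R}p\|e\|+\frac{LR^2}{2p^2}.
$$

Take expectations, sum over the $Jp$ steps, and divide by $JR$. ∎

## B. Proof to Theorem 1

Set $n_0=\lceil100\sigma^2/\varepsilon^2\rceil$ and $J=\lceil4\Delta/(\varepsilon R)\rceil$. In each case below, every term of $V$ is at most $\varepsilon^2/100$, and $LR/p\le\varepsilon/10$. Lemma 1 then gives

$$
\mathbb E\|\nabla f(\hat w)\|\le\Big(\frac14+\frac1{20}+\frac{\sqrt3}{5}\Big)\varepsilon\le0.65\,\varepsilon .
\tag{5}
$$

**One level.** Take $p=1$, $Q=n_1=\lceil\sqrt{n_0}\rceil$ and $R=\varepsilon/(10L)$. Then $J=\Theta(L\Delta/\varepsilon^2)$ and $J\ge\sigma/\varepsilon$. The algorithm computes at most

$$
2Jn_1+n_0\lceil J/Q\rceil=O(J\sigma/\varepsilon)
$$

sample gradients, in $J$ groups. By pipeline this takes $O(J(K+\sigma/(b\varepsilon)))$ rounds. By scan it takes $O(J(1+d\sigma/(b\varepsilon)))$ rounds. This proves the theorem when the first or third term attains the minimum in $D$.

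**Two levels.** Suppose $d\le Kb$, and take

$$
n_1=Kb,\qquad Q=\Big\lceil\frac{n_0}{Kb}\Big\rceil,\qquad n_2=\Big\lceil\frac bd\Big\rceil,\qquad p=\Big\lceil\min\Big\{K,\frac{Kb}d\Big\}\Big\rceil,
$$

$$
R=\frac{\varepsilon}{10L}\min\Big\{p,\ \frac{Kb}{\sqrt{n_0}},\ \sqrt{\frac{Kb}d}\Big\}.
$$

Since $(Q-1)/n_1\le n_0/(Kb)^2$ and $pn_2\ge Kb/d$, the conditions for (5) hold.

Step 1 takes at most $6K$ rounds when it is not a restart. The inner loop takes at most $3p\lceil2n_2d/b\rceil$ rounds. If $b\ge d$, then $p=K$ and $n_2\le2b/d$, so this is at most $12K$. If $b<d$, then $n_2=1$ and $p\le2Kb/d$, so it is at most $18K$.

There are $\lceil J/Q\rceil$ restarts, each taking $O(K+n_0/b)$ rounds, and $n_0/b\le QK$. The total is therefore $O(JK+n_0/b)$. Because $d/b\le K$, we have $K/p\le\max\{1,d/b\}\le\max\{1,\sqrt{Kd/b}\}$. Also $n_0/b=O\big(\frac{\sigma}{b\varepsilon}\cdot\frac{L\Delta}{\varepsilon^2}\big)$. Thus the number of rounds is

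$$
O\!\left(K+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac\sigma{b\varepsilon}+\sqrt{\frac{Kd}b}\Big)\right).
\tag{6}
$$

If the second term attains the minimum in $D$, then $1\le\sqrt{Kb/d}\le\sigma/\varepsilon\le L\Delta/\varepsilon^2$. So (6) applies, and its first term is absorbed because $K=D\sqrt{Kb/d}$. ∎

## C. Proof to Lemma 2

Let $E_s$ be the largest distance, over $k$, between the $k$-th activation after $s$ sweeps and the true activation at $w$. The derivative of $h_k$ in a weight direction $u$ is $\sum_{l\le k}A_k\cdots A_{l+1}B_lu_l$. Its norm is at most $G^2\|u\|$ by Cauchy–Schwarz. Hence $E_0\le G^2r$.

By (3) and Taylor's theorem,

$$
h_k^+-h_k=A_k(\hat h_{k-1},w_k;x)(h_{k-1}^+-h_{k-1})+\xi_k,\qquad\|\xi_k\|\le\beta_kE_s^2/2 .
$$

Unrolling gives $E_{s+1}\le G\beta E_s^2/2$. Since $G\beta E_0\le1/2$, we obtain $G\beta E_q\le2^{-2^q}$.

Let hats denote the quantities in (2) at the approximate activations. We have $\|\delta_k\|\le G$. Replacing the Jacobians one at a time gives $\|\hat\delta_k-\delta_k\|\le G^2\beta E_q$. The error in block $k$ of the gradient is $\hat B_k^\top(\hat\delta_k-\delta_k)+(\hat B_k-B_k)^\top\delta_k$. The whole error therefore has norm at most

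$$
(G^3\beta+G\beta)E_q\le2G^2\,2^{-2^q}\le\frac{\varepsilon}{20K}.\qquad ∎
$$

## D. Proof to Theorem 2

If $d>Kb$, use the one-level pipeline from Appendix B, which needs no forward rounds. Otherwise use the two-level parameters, replace $R$ by $\min\{R,r\}$, and define $J$ with this new value.

At the start of a stage, draw its at most $pn_2\le2Kb$ inner samples. Compute their activations at $w^{j,0}$ by pipeline in $O(K)$ rounds. All inner iterates are within $r$ of $w^{j,0}$. For each inner gradient, replace the forward pass by $q$ sweeps from the stored activations. A sweep takes at most $d$ queries per module and sample, so the cost of a stage grows by a factor $O(q)$.

An inner sample has no influence on the iterates before its own step. Appendix A therefore applies to the estimator formed from exact gradients along the actual iterates. The computed estimator differs from it by at most $2p\cdot\varepsilon/(20K)\le\varepsilon/10$. This error does not carry over to the next stage, since step 1 uses exact gradients only. It adds $0.2\,\varepsilon$ to (5).

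The number of rounds is $O(qJK+n_0/b)$. The restriction $R\le r$ adds $O(\Delta/(r\varepsilon))$ to $J$, so the calculation leading to (6) gives the result. ∎

## E. Proof to Lemma 3

We may fix the procedure's own randomness. Put $\delta_P=e$ and $\delta_{k-1}=U_k^\top\delta_k$. At any moment, let $V_k$ be the span of the backward queries to $U_k$ and the answers to its forward queries. The transcript determines $U_k^\top$ on $V_k$.

Whenever an answered query or batch makes $\dim V_k>m/2$, we reveal all of $U_k$ and set $V_k=\mathbb R^m$. The procedure ignores this information. By Jensen's inequality, it suffices to prove the lemma for the enlarged transcript.

**Conditional moments.** Given the transcript, the matrices are independent, and $U_k^\top$ is a Haar isometry from $V_k^\perp$ onto $(U_k^\top V_k)^\perp$. This follows by induction from invariance of Haar measure, because each query is determined by the past and concerns one matrix.

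Let $\pi_k$ be the orthogonal projection onto $V_k$. Conditionally,

$$
\delta_{k-1}=U_k^\top\pi_k\delta_k+\|(I-\pi_k)\delta_k\|\,\vartheta_k,
$$

where $\vartheta_k$ is uniform on the unit sphere of $(U_k^\top V_k)^\perp$ and independent of $\delta_k$. The second term is absent if $V_k=\mathbb R^m$.

Let $\mu_k$ and $\Sigma_k$ be the conditional mean and covariance of $\delta_k$. The two terms above are uncorrelated and lie in orthogonal subspaces. The covariance of the second has norm at most $1/(m-\dim V_k)\le2/m$. By downward induction from $\Sigma_P=0$,

$$
\mu_{k-1}=U_k^\top\pi_k\mu_k,\qquad \Sigma_k\preceq\frac2mI\quad(0\le k\le P).
\tag{7}
$$

**Growth of the overlap.** Let $\Pi_s$ be the transcript just before backward batch $s+1$. We append empty batches, so that $\Pi_s$ is the final transcript for $s\ge t$. Define

$$
\phi_k(s)=\mathbb E\big\|\mathbb E[\delta_k\mid\Pi_s]\big\|^2 .
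$$

The quantity $X_k=\|\pi_k\delta_k\|^2$ starts at zero, and it increases in three ways.

1. A forward query to $U_k$ that enlarges $V_k$ can be replaced by a unit vector $z\perp U_k^\top V_k$. It increases $X_k$ by $\langle z,\delta_{k-1}\rangle^2$. By (7), $z\perp\mu_{k-1}$, so the conditional expected increase is at most $2/m$.

2. A backward batch adds to $V_k$ an orthogonal subspace that is determined by the past. Let $\pi'$ project onto it. The conditional expected increase is
$$
\|\pi'\mu_k\|^2+\operatorname{tr}(\pi'\Sigma_k)\le\|\mu_k\|^2-\|\mu_{k-1}\|^2+\frac{2\operatorname{rank}\pi'}m .
$$

3. Revealing all of $U_k$ happens at most once, and only if $q_k>m/2$. It increases $X_k$ by at most $1\le2q_k/m$.

By (7) and Jensen's inequality, $\phi_{k-1}(s)$ is at most the expectation of $X_k$ at the time of $\Pi_s$. Adding the three contributions gives

$$
\phi_{k-1}(s)\le\sum_{s'=0}^{s-1}\big(\phi_k(s')-\phi_{k-1}(s')\big)+\frac{4\,\mathbb Eq_k}m .
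$$

**Telescoping.** Let $\Phi_k(s)=\sum_{s'=0}^s\phi_k(s')$ and $\Phi_k(-1)=0$. The last inequality reads

$$
\Phi_{k-1}(s)\le\Phi_k(s-1)+\frac{4\,\mathbb Eq_k}m .
$$

Applying it with $s=P-k$ for $k=1,\dots,P$ gives $\Phi_0(P-1)\le\frac4m\sum_k\mathbb Eq_k$. On the other hand, $\Phi_0(P-1)\ge(P-t)\phi_0(t)$. ∎

## F. Proof to Lemma 4

Fix the procedure's own randomness and let $\Pi$ be its transcript. Define

$$
\bar\zeta_i=\mathbb E[\zeta_i\mid\Pi,\nu],\qquad\mathcal I=\sum_i\mathbb E\|\bar\zeta_i\|^2 .
$$

Given $\nu$, the tuples $(\zeta_i,U_{1,i},\dots,U_{P,i})$ are independent over $i$. Each answer is a function of earlier answers and one tuple, so the tuples remain independent given $(\Pi,\nu)$. Thus $\mathbb E\langle\bar\zeta_i,\bar\zeta_{i'}\rangle=\mathbb E\langle\zeta_i,\zeta_{i'}\rangle=0$ for $i\ne i'$, and

$$
\mathbb E\Big\|\sum_i\bar\zeta_i\Big\|^2=\mathcal I .
\tag{8}
$$

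**Step 1: reduction to $\mathcal I$.** For $\lambda>0$, let $p_l$ be the probability weights proportional to $\exp(\lambda\langle\psi_l,\nu\rangle)$, and let $g=\sum_lp_l\psi_l$. Then

$$
\|g\|\le1,\qquad\langle g,\nu\rangle\ge\max_l\langle\psi_l,\nu\rangle-\frac{\log H}\lambda .
$$

With the list held fixed, $\operatorname{div}_\nu g=\lambda(\sum_lp_l\|\psi_l\|^2-\|g\|^2)\le\lambda$.

Condition on all matrices and all $a_i=\nu+\zeta_i$. This fixes the list. The conditional law of $\nu$ is Gaussian, and the gradient of its log-density is $-m(\nu-S^{-2}\sum_i\zeta_i)$. Integration by parts gives

$$
\mathbb E\Big\langle g,\ \nu-S^{-2}\sum_i\zeta_i\Big\rangle\le\frac\lambda m .
$$

Since $g$ is a function of $(\Pi,\nu)$, we may replace $\zeta_i$ by $\bar\zeta_i$. Using (8) and $\lambda=\sqrt{m\log H}$, we obtain

$$
\mathbb E\max_l\langle\psi_l,\nu\rangle\le\frac{\sqrt{\mathcal I}}{S^2}+2\sqrt{\frac{\log H}m}.
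\tag{9}
$$

**Step 2: the general bound.** Let $\mathcal R_i$ be the event that $e_i$ is read. No answer depends on $\zeta_i$ before that moment. Hence $\mathcal R_i$ is independent of $\zeta_i$ given $\nu$, and $\bar\zeta_i=0$ outside $\mathcal R_i$. Moreover, $\sum_i\mathbb P(\mathcal R_i)\le bt$. With $v=\nu/\|\nu\|$, Jensen's inequality gives

$$
\mathcal I\le S^2bt,\qquad\sum_i\mathbb E\langle\bar\zeta_i,v\rangle^2\le\frac{S^2bt}m .
\tag{10}
$$

The first bound proves the claim with $\theta=1$, and it also covers $t=0$.

**Step 3: the bound for $1\le t\le P/2$.** Fix $i$. Put $v_0=v$ and $v_k=U_{k,i}v_{k-1}$. Let $\zeta_i^\perp$ and $\bar\zeta_i^\perp$ denote components orthogonal to $v$. Condition on $\nu$, all other tuples, the vectors $v_1,\dots,v_P$, and $e_i$.

Given $\nu$ and the matrices, $e_i$ has law $\mathcal N(\|\nu\|v_P,S^2I/m)$, which depends on the matrices only through $v_P$. Under our conditioning, the restrictions $U_{k,i}:v_{k-1}^\perp\to v_k^\perp$ are therefore independent Haar isometries in dimension $m-1$. The vector $\zeta_i^\perp$ is the image, under their transposes, of the component of $e_i$ orthogonal to $v_P$. That component is fixed by the conditioning and has norm $\|\zeta_i^\perp\|$.

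Each query to $U_{k,i}$ amounts to one query to its restriction. Let $q_{k,i}$ count these queries. Lemma 3, applied conditionally, and Jensen's inequality give

$$
\mathbb E\|\bar\zeta_i^\perp\|^2\le\frac{8}{(m-1)P}\,\mathbb E\Big[\|\zeta_i\|^2\sum_kq_{k,i}\Big].
$$

We always have $\sum_{i,k}q_{k,i}\le2btP$. Also $\mathbb E\exp(m\|\zeta_i\|^2/(4S^2))=2^{m/2}$, which implies

$$
\mathbb E\max_i\|\zeta_i\|^2\le S^2\Big(2\log2+\frac{4\log n}m\Big)\le3S^2 .
$$

Summing over $i$ and adding the second bound in (10), we get

$$
\mathcal I\le\frac{48S^2bt}{m-1}+\frac{S^2bt}m\le\frac{100S^2bt}m .
$$

Substitution in (9) completes the proof. ∎

## G. Proof to Theorems 3 and 4

Let $m=\lfloor d/2\rfloor-1$ and $P=K-2$. The chain length $N\ge1$ and the noise level $S\ge1$ are chosen in G.4. Both will be at most $L\Delta/\varepsilon^2$.

### G.1 The network

For $j=1,\dots,N$, draw independently a direction $\nu_j\sim\mathcal N(0,I_m/m)$ and a *key* $\kappa_j$ uniform on the unit sphere of $\mathbb R^m$. These specify the instance. We call it *good* if $0.9\le\|\nu_j\|\le1.1$ for all $j$ and distinct keys are at distance greater than $1$.

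A sample $x$ consists of independent $\zeta_j\sim\mathcal N(0,S^2I_m/m)$ and Haar matrices $U^{(j)}_1,\dots,U^{(j)}_P$, for $j\le N$. Put $e^{(j)}=U^{(j)}_P\cdots U^{(j)}_1(\nu_j+\zeta_j)$. *Link $j$* means $\nu_j$, $\kappa_j$ and the variables with index $j$ in all samples.

Only the first module has weights, $w=(z_1,\dots,z_N)\in(\mathbb R^m)^N$, and $w^0=0$. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$
\Gamma_i(y)=\Gamma(20y-i),\qquad\psi(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad y_j=\langle\nu_j,\psi(z_j)\rangle,\qquad y_0=1 .
$$

The objective will be

$$
f(w)=\frac12\|w\|^2-\sum_{j=1}^N\Gamma_3(y_{j-1})(2+y_j).
$$

To select the current link, let $\omega_j=\sum_{l\ge j}\Gamma_1(y_l)^2$ and

$$
\alpha_j=\Gamma_3(y_{j-1})\,\Gamma(1-2\omega_j),\qquad\bar\alpha_j=\Gamma_2(y_{j-1})\,\Gamma(2-2\omega_j).
$$

On the closed support of $\alpha_j$ we have $\bar\alpha_j=1$. At most one $\bar\alpha_j$ is nonzero at any $w$. Indeed, $\bar\alpha_l\ne0$ implies $\Gamma_1(y_{l-1})=1$, and hence $\omega_j\ge1$ for all $j<l$. In particular, the closed supports of the $\alpha_j$ are disjoint.

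Activations are triples $(s,u,\kappa)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. With $\chi_j(\kappa)=\Gamma(2-8\|\kappa-\kappa_j\|^2)$, the modules are

$$
\begin{aligned}
F_1(w)&=\Big(f(w)+\sum_j\alpha_jy_j,\ \ \sum_j\alpha_j\psi(z_j),\ \ \sum_j\bar\alpha_j\kappa_j\Big),\\
F_{k+1}(s,u,\kappa)&=\Big(s,\ \ \sum_j\chi_j(\kappa)\,U_k^{(j)}u,\ \ \kappa\Big),\qquad k=1,\dots,P,\\
F_K(s,u,\kappa)&=s-\sum_j\chi_j(\kappa)\,\langle e^{(j)},u\rangle .
\end{aligned}
$$

If $\alpha_j\ne0$, the first module emits exactly the key $\kappa_j$. If all $\alpha_j$ vanish, it emits $u=0$. For a good instance, the loss is therefore

$$
f_x(w)=f(w)-\sum_j\alpha_j(w)\langle\zeta_j,\psi(z_j)\rangle ,
\tag{11}
$$

and its mean is $f$.

This network satisfies Assumption 4 with $q=2$ and every $r$. The first sweep makes $h_1$ exact, together with the components $s$ and $\kappa$ of $h_2,\dots,h_{K-1}$. For fixed $\kappa$ the later modules are linear, so the second sweep makes all activations exact.

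### G.2 Properties of a good instance

**Lemma 5.** *There is an absolute constant $C_1\ge1$ such that every good instance has the following properties.*

1. *$f(0)-\inf f\le4N$, and $\nabla f$ is $C_1$-Lipschitz.*
2. *Assumptions 2 and 3 hold with both $\sigma$ and $L$ replaced by $C_1S$.*
3. *If $y_j<0.2$ for some $j$, then $\|\nabla f(w)\|>0.05$.*

*Proof.* Since $|y_j|\le1.1$, we have $f(0)\le0$ and $f\ge-3.1N$.

The first two derivatives of $\psi$ are bounded independently of $m$. Each $y_j$ depends on a separate block of $w$. Consequently, a function of $y$ with bounded partial derivatives and bounded Hessian norm also has bounded Hessian norm as a function of $w$. This applies to the sum in $f$, whose Hessian in $y$ is tridiagonal with bounded entries. Property 1 follows.

Next, $\|\nabla_y\omega_j\|=O(\sqrt{\omega_j})$, and $\nabla_y^2\omega_j$ is diagonal with bounded entries. Since $\omega_j\le1/2$ on the support of $\alpha_j$, the gradient and Hessian of $\alpha_j$ have norm $O(1)$. Near any $w$, at most one summand in (11) is nonzero, and its index does not depend on $x$. The gradient and Hessian of that summand have norm $O(\|\zeta_j\|)$. Hence

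$$
\mathbb E\|\nabla f_x(w)-\nabla f(w)\|^2=O(S^2),\qquad\mathbb E\|\nabla^2f_x(w)\|^2=O(S^2).
$$

Integrating the Hessian along a segment and using Jensen's inequality proves property 2.

For property 3, take the first $j$ with $y_j<0.2$ and drop this index. Let $\rho=\sqrt{1+\|z\|^2}$. The Jacobian of $\psi$ is $(I-\psi\psi^\top)/\rho$, and $\Gamma_3(y_{j-1})=1$. The $j$-th block of $\nabla f$ is therefore

$$
g=z-\tau(I-\psi\psi^\top)\nu,\qquad\tau=\frac{1+\Gamma_3'(y)(2+y_{j+1})}{\rho}\ge\frac1\rho ,
$$

where the term containing $y_{j+1}$ is absent if $j=N$.

Suppose $\|g\|\le0.05$. Then $\rho\le1+\|z\|\le1.05+1.1\tau$. Together with $\tau\rho\ge1$, this gives $\tau>1/2$ and $\rho\le3.2\tau$. Taking the inner product of $g$ with $\nu$ yields

$$
\rho y=\tau(\|\nu\|^2-y^2)+\langle g,\nu\rangle,\qquad|\langle g,\nu\rangle|\le0.055\le0.11\tau .
$$

Since $|y|\le\|\nu\|$, we first get $y\ge-0.055$, and so $y^2\le0.04$. The same identity now gives $\rho y\ge(0.81-0.04-0.11)\tau=0.66\tau$. This contradicts $\rho y<0.2\rho\le0.64\tau$. ∎

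### G.3 Progress of an algorithm

Define

$$
t=\Big\lfloor10^{-8}\max\Big\{\frac{S^2}b,\ \min\Big\{P,\frac{mS^2}b\Big\}\Big\}\Big\rfloor .
$$

**Lemma 6.** *Assume (4) with $C$ large enough. For every algorithm using $T<N(t+1)/2$ rounds, there is a good instance on which $\|\nabla f(\hat w)\|>0.05$ with probability at least $1/2$.*

*Proof.* The samples are i.i.d., so we may number them in order of first use. At most $n=Kb(T+1)$ indices occur. The numbers $N$, $t$ and $n$ are bounded by a fixed polynomial in $KbL\Delta/\varepsilon^2$. By (4), $m$ exceeds their logarithms by as large an absolute factor as we need.

**Truncated networks.** Define $\mathcal M_j$ by setting $y_l\equiv0$ for $l\ge j$ in the first module and deleting the terms with index $l>j$ in the other modules. This network does not depend on links after $j$. It depends on $\nu_j$ only through the vectors $e^{(j)}$.

Suppose $y_l(w)<0.05$ for all $l\ge j$. Then $\Gamma_1,\Gamma_2,\Gamma_3$ vanish at these $y_l$, and $\alpha_j=\Gamma_3(y_{j-1})$. The two terms linear in $y_j$ cancel in the first component of $F_1$. Thus the true and truncated first modules agree in a neighborhood of $w$. The other modules agree near any input with $\|\kappa-\kappa_l\|>1/2$ for all $l>j$.

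**A simulated run.** Draw a random instance and start in phase $1$. Suppose the algorithm submits a round in phase $j$. If a submitted weight vector has $y_j\ge0.05$, move to phase $j+1$ and repeat this test on the same round. Otherwise, answer the round using $\mathcal M_j$. Treat the output as a final submission that is tested but not answered. Stop if phase $N$ ends.

Call the run *irregular* if a query answered in some phase $j$ has $y_l\ge0.05$ or $\|\kappa-\kappa_l\|\le1/2$ for some $l>j$. For a forward pass, $\kappa$ means the key emitted by $\mathcal M_j$. If the run is not irregular, all its answers equal the true answers.

Fix $l$ and a query position. The event that this query is answered before phase $l$, and the query itself on that event, are independent of link $l$. For fixed $w$ and $\kappa$, the Gaussian tail bound and the spherical cap bound give

$$
\mathbb P(y_l\ge0.05)\le e^{-m/800},\qquad\mathbb P(\|\kappa-\kappa_l\|\le1/2)\le e^{-m/8}.
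$$

Each condition in the definition of a good instance also fails with probability $e^{-\Omega(m)}$. By a union bound, the instance is good and the run is not irregular with probability at least $3/4$.

**Length of a phase.** Call a phase *short* if it ends after at most $t$ answered rounds. Condition on the algorithm's randomness, all links before $j$, and $\kappa_j$. This determines whether phase $j$ starts and the state in which it starts. The other variables of link $j$ keep their original law.

From that state, continue answering with $\mathcal M_j$ for up to $t$ rounds, without testing for the end of the phase. This continuation is a procedure of the kind in Lemma 4:

- A query to the first module needs no unknown information.
- A query to a middle module needs one forward query and one backward query. Its derivative in $\kappa$ is computed from the forward answer.
- A query to the last module needs one vector $e^{(j)}$.
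- A forward pass needs one forward query for each $k$ and one vector $e^{(j)}$.

List the vectors $\psi(z_j)$ from the first $t+1$ submissions, and pad with zero vectors to length $H=b(t+1)+1$. If the phase is short, some vector in this list has inner product at least $0.05$ with $\nu_j$.

By the definition of $t$, one of the two bounds in Lemma 4 applies with first term at most $10^{-3}$. The second term is at most $10^{-3}$ by (4). The maximum over the list is nonnegative, so Markov's inequality shows that phase $j$ is short with probability at most $0.04$.

If phase $N$ ends after fewer than $N(t+1)/2$ answered rounds, more than $N/2$ phases are short. By Markov's inequality, this has probability at most $0.08$. Therefore, with probability at least $1/2$, the instance is good, the simulated run equals the true run, and the output has $y_j<0.05$ for some $j$. Apply Lemma 5 and average over instances. ∎

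### G.4 Scaling

Replace $w$ by $w/\lambda$ in the first module, and multiply the loss by $50\varepsilon\lambda$. Queries to the scaled and unscaled networks simulate each other, and two Newton sweeps remain exact. Gradients are multiplied by $50\varepsilon$, so the conclusion of Lemma 6 becomes $\mathbb E\|\nabla f(\hat w)\|\ge1.25\,\varepsilon$. If the scaled instances belong to the class under study, every algorithm solving the problem thus has

$$
T\ge\frac{N(t+1)}2=\Omega\!\left(N\max\Big\{1,\ \frac{S^2}b,\ \min\Big\{K,\frac{dS^2}b\Big\}\Big\}\right).
\tag{12}
$$

By Lemma 5, Assumption 2 holds for $1\le S\le S_{\max}:=\sigma/(50C_1\varepsilon)$. The initial gap is at most $\Delta$ for $N=\lfloor\Delta/(200\varepsilon\lambda)\rfloor$. Condition (4) ensures $S_{\max}\ge1$, and it ensures $N\ge1$ for both choices of $\lambda$ below.

**Theorem 3.** Take $\lambda=50C_1\varepsilon S/L$. Then Assumptions 1 and 3 hold, and $N=\Theta(L\Delta/(\varepsilon^2S))$. By (12),

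$$
T=\Omega\!\left(\frac{L\Delta}{\varepsilon^2}\max\Big\{\frac1S,\ \frac Sb,\ \min\Big\{\frac KS,\frac{dS}b\Big\}\Big\}\right).
$$

The choices $S=1$ and $S=S_{\max}$ give the terms $1$ and $\sigma/(b\varepsilon)$. For the last term, let $S$ be the point of $[1,S_{\max}]$ nearest to $\sqrt{Kb/d}$. According as $\sqrt{Kb/d}$ lies below, inside or above this interval, the minimum equals $K$, $\sqrt{Kd/b}$ or $dS_{\max}/b$. It is $\Omega(D)$ in each case. ∎

**Theorem 4.** Take $\lambda=50C_1\varepsilon/L$ and $S=S_{\max}$. Assumptions 1 and 2 hold, and $N=\Theta(L\Delta/\varepsilon^2)$. The lower bound is then (12).

For the upper bound, run Algorithm 1 with $Q=p=1$, $R=\varepsilon/(10L)$, and $n_0,J$ as in Appendix B. Inequality (5) holds without Assumption 3. Each of the $O(L\Delta/\varepsilon^2)$ stages takes $O(K+n_0/b)$ rounds by pipeline or $O(1+dn_0/b)$ rounds by scan. We use the smaller of the two. ∎

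## H. Samples That Enter Only at the Input

The hard network lets its later modules depend on the sample. One unused activation coordinate removes this dependence. Draw a training set $x_1,\dots,x_{n'}$ from the distribution in G.1, and let the input be a uniformly random index. The first module writes this index into a coordinate $\iota$, which the middle modules pass on. On the other coordinates, module $k\ge2$ computes

$$
\sum_{i=1}^{n'}\Gamma\big(2-8(\iota-i)^2\big)\,F_k(\,\cdot\,;x_i).
$$

At most one summand has a nonzero value or derivative at any point. A query to this network can therefore be answered by one query to the original network, and Lemma 6 applies with the same width condition.

By (11), the empirical objective and its gradient differ from $f$ and $\nabla f$ uniformly by $O(\max_j\|\frac1{n'}\sum_i\zeta_j(x_i)\|)$. The remaining estimates in Lemma 5 use only the means of $\|\zeta_j\|^2$. As $n'\to\infty$, the first quantity tends to zero and the empirical means tend to $S^2$, almost surely. The same holds for the error in the Hessian of the objective. Hence Theorems 3 and 4 also hold, with adjusted constants, for a finite training set and a network that sees the sample only at its input.
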